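\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb}
\usepackage{algorithm, algpseudocode}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hz}{\widehat{z}}

\begin{document}
\title{A Short Proof of Finite-Time Constraint Removal in Multiparametric Quadratic Programs via Sorted Slacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear model predictive control (MPC) solves one instance of a multiparametric quadratic program (mp-QP) per timestep. Hou and You use each solved instance to remove inequalities from the next. Under the linear independence constraint qualification (LICQ), they prove that at most $n_z+i$ inequalities remain after an explicit timestep $K_i$, where $n_z$ is the number of decision variables, and that eventually none remains. This note gives a short, self-contained proof of their theorem. We sort the inequalities by their normalized slacks at the solved instance and check that all but the first $i$ are removed. The proof uses only convexity and the triangle and Cauchy--Schwarz inequalities. It also shows that LICQ is unnecessary, that $n_z+i$ can be replaced by $i$, and that one of the two thresholds for complete removal can be dropped.
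\end{abstract}

\section{Introduction}

This note concerns strictly convex quadratic programs whose linear cost term and constraint bounds are affine in a parameter vector. Such a multiparametric quadratic program (mp-QP) underlies linear model predictive control (MPC), where the parameter is the measured state \cite{bemporad,rawlings}. An instance typically has many inequalities, of which only a few affect the minimizer, so it pays to discard the others before calling a solver.

Hou and You \cite{hou} do this with a test based on one solved instance and a Lipschitz constant of the minimizer. The test preserves the optimal solution. Their main theorem \cite[Theorem 4]{hou} describes its effect in an exponentially stable MPC loop. Under the linear independence constraint qualification (LICQ), at most $n_z+i$ inequalities are kept from timestep $K_i$ on, where $n_z$ is the number of decision variables. If the origin is interior to the constraint sets, none is kept from timestep $\max\{\widehat K_1,\widehat K_2\}$ on. All these thresholds are explicit.

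To our knowledge, the proof in \cite{hou} is the only one available. It counts the active and inactive inequalities separately. The former are bounded by LICQ. For the latter, a ball in the decision space is compared with a ball in a lifted space \cite[Lemma 5]{hou}, and critical radii $\sigma_i$ are defined by a max-min problem. That problem is then analyzed through step functions, one-sided continuity and compactness \cite[Lemma 6]{hou}. Complete removal is also proved in two stages, with one threshold for each.

We show that this division is not needed. The radius $\sigma_i$ is the infimum of the $(i+1)$-th smallest normalized slack. Hence all but $i$ inequalities have normalized slack at least $\sigma_i$, and one use of the Cauchy--Schwarz inequality shows that they are removed. The active inequalities have zero slack and are already among the $i$ exceptions. This single count replaces both lemmas and the appeal to LICQ. For complete removal, one estimate verifies the whole test, so $\widehat K_1$ disappears as well. We thus obtain the theorem for the same algorithm, with the same $K_i$ and $\widehat K_2$, under fewer hypotheses and with a stronger conclusion.

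Online constraint removal for MPC predates \cite{hou}. It has been based on regions of activity \cite{jost13}, Lyapunov functions \cite{jost15}, and outer bounds on the minimizer \cite{nouwens}; see \cite{kim} for a recent approach through duality. Testing inequalities against a ball that contains the solution is also the idea of safe screening in sparse regression \cite{elghaoui}. There, a ball centered at a previous solution appears in \cite{wang}, and finite-time identification by shrinking safe regions in \cite{fercoq}. Our contribution is confined to the analysis. The test, the radii and the thresholds are due to \cite{hou}, and we indicate below which steps of its proof we retain.

Section \ref{sec:problem} fixes the setting, and Section \ref{sec:trim} recalls the test and proves that it is exact. Section \ref{sec:count} counts the inequalities that it keeps. The main theorem is proved in Section \ref{sec:mpc}, and Section \ref{sec:conclusion} concludes.

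\textbf{Notation.} We write $\mathbb{N}_{[a,b]}$ for the integers from $a$ to $b$, $M_j$ for row $j$ of a matrix or vector $M$, and $|\I|$ for the size of a set $\I$. The norm $\|\cdot\|$ is Euclidean, and $\mathcal{B}(v,r)$ is the closed ball of radius $r$ about $v$. For $\beta\in(0,1)$, we set $\log_\beta 0=+\infty$ and $\log_\beta(+\infty)=-\infty$.

\section{Problem formulation and objective}\label{sec:problem}

For a parameter $x\in\mathbb{R}^{n_x}$, consider
\begin{equation}\label{qp}
\text{QP}(x):\ \min_{z\in\mathbb{R}^{n_z}}\ \tfrac12 z^THz+x^TFz\quad\text{s.t.}\ \ Gz\le Sx+w,
\end{equation}
where $H$ is positive definite and $G$ has $n_c$ rows. The \emph{slack} of inequality $j$ is
\[
s_j(x,z)=w_j+S_jx-G_jz .
\]
We call $x$ \emph{feasible} if QP($x$) has a feasible point, and then denote the unique minimizer by $z^*(x)$. Inequality $j$ is \emph{active} at $x$ if $s_j(x,z^*(x))=0$. LICQ, which we do not assume, requires the rows $G_j$ of the active inequalities to be linearly independent.

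For $\I\subseteq\mathbb{N}_{[1,n_c]}$, the \emph{trimmed} problem has the cost of \eqref{qp} and only the inequalities indexed by $\I$. When it is feasible, its minimizer is denoted by $z^*(x,\I)$.

\begin{definition}[Global Lipschitz constant \cite{hou}]
A number $\kappa>0$ is a global Lipschitz constant (GLC) if
\begin{equation}\label{glc}
\|z^*(x_1,\I)-z^*(x_2,\I)\|\le\kappa\|x_1-x_2\|
\end{equation}
for every $\I\subseteq\mathbb{N}_{[1,n_c]}$ and all $x_1,x_2\in\mathbb{R}^{n_x}$ for which both minimizers exist.
\end{definition}

As in \cite{hou}, a GLC is supplied as an input to the algorithms. We take $G_j\ne0$ for all $j$, since the test in \cite[Eq. (14)]{hou} divides by $\|G_j\|$. The Appendix shows that nothing is lost by excluding $G_j=0$ or $\kappa=0$.

Our objective is to prove \cite[Theorem 4]{hou} from these definitions, together with the two theorems on which it rests \cite[Theorems 1 and 3]{hou}. The results of \cite{hou} on multiple solved instances and on computing the constants play no part in it and are not revisited.

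\section{Trimming mp-QP from a solved instance}\label{sec:trim}

Let $x$ and $\hx$ be feasible, and suppose that $\hz=z^*(\hx)$ is known. In terms of slacks, \cite[Algorithm 1]{hou} removes inequality $j$ exactly when
\begin{subequations}\label{test}
\begin{align}
s_j(\hx,\hz)&>0,\quad\text{and}\label{test1}\\
s_j(x,\hz)&\ge\kappa\|G_j\|\,\|x-\hx\|.\label{test2}
\end{align}
\end{subequations}
We record this as Algorithm \ref{alg:one}. The next proof condenses the argument of \cite[Theorem 1]{hou}, which builds on \cite{nouwens}.

\begin{algorithm}[t]
\caption{Trimming from one solved instance \cite{hou}}\label{alg:one}
\begin{algorithmic}[1]
\Require a GLC $\kappa$, feasible $x$ and $\hx$, and $\hz=z^*(\hx)$
\State Remove every inequality $j$ that satisfies \eqref{test}.
\State Return the set $\I(x)$ of remaining indices.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
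The output of Algorithm \ref{alg:one} satisfies $z^*(x,\I(x))=z^*(x)$.
\end{theorem}
\begin{pf}
By \eqref{test1}, the full and trimmed problems at $\hx$ have the same feasible points near $\hz$. Thus $\hz$ is a local minimizer of the trimmed problem, and $\hz=z^*(\hx,\I(x))$ by convexity. Let $z=z^*(x,\I(x))$. For each removed $j$, \eqref{glc} and \eqref{test2} give
\[
s_j(x,z)\ge s_j(x,\hz)-\kappa\|G_j\|\,\|x-\hx\|\ge0 .
\]
So $z$ solves a relaxation of QP($x$) and is feasible for QP($x$), which means that $z=z^*(x)$.
\end{pf}

\section{Performance analysis via sorted slacks}\label{sec:count}

Let $D=[-S,\ G]$, and let $\mathcal{V}=\{v\mid Dv\le w\}$ be the set of feasible pairs $v=(x,z)$. For $v\in\mathcal{V}$, sort the normalized slacks $d_j(v)=s_j(v)/\|D_j\|$ as
\[
d_{(1)}(v)\le\dots\le d_{(n_c)}(v),
\]
and put $d_{(n_c+1)}(v)=+\infty$. For $i\in\mathbb{N}_{[1,n_c]}$, define
\begin{equation}\label{sigma}
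\sigma_i=\inf_{v\in\mathcal{V}}d_{(i+1)}(v).
\end{equation}

These are the radii of \cite[Eq. (21)]{hou}. There, $\sigma_i$ is the largest $r\ge0$ such that, for every $v\in\mathcal{V}$, the ball $\mathcal{B}(v,r)$ lies in at least $n_c-i$ of the half-spaces defining $\mathcal{V}$. The ball lies in half-space $j$ if and only if $r\le d_j(v)$. So the requirement reads $r\le d_{(i+1)}(v)$ for all $v\in\mathcal{V}$, and the largest such $r$ is \eqref{sigma}. For $i=n_c$ the requirement is void, and the bound $|\I(x)|\le i$ below is trivial.

\begin{theorem}\label{thm:count}
If $\sigma_i>0$ and $\|x-\hx\|\le\sigma_i/\sqrt{1+\kappa^2}$, then the output of Algorithm \ref{alg:one} satisfies $|\I(x)|\le i$.
\end{theorem}
\begin{pf}
Since $(\hx,\hz)\in\mathcal{V}$, at least $n_c-i$ indices $j$ satisfy $s_j(\hx,\hz)\ge\sigma_i\|D_j\|>0$, and hence \eqref{test1}. For each of them, the Cauchy--Schwarz inequality gives
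\begin{align*}
s_j(\hx,\hz)&\ge\sqrt{1+\kappa^2}\sqrt{\|S_j\|^2+\|G_j\|^2}\ \|x-\hx\|\\
&\ge\big(\|S_j\|+\kappa\|G_j\|\big)\|x-\hx\|.
\end{align*}
Adding $S_j(x-\hx)\ge-\|S_j\|\,\|x-\hx\|$ yields \eqref{test2}. All these indices are therefore removed.
\end{pf}

\begin{remark}
In \cite[Theorem 3]{hou}, the same distance condition and LICQ give $|\I(x)|\le n_z+i$. For $\sigma_i>0$, this follows from Theorem \ref{thm:count}. For $\sigma_i=0$, the condition forces $x=\hx$. Then $\I(x)$ is the active set, which has at most $n_z$ elements under LICQ. This last case is not needed below.
\end{remark}

\section{Application to linear quadratic MPC}\label{sec:mpc}

We first describe the closed loop and then prove the main theorem.

\subsection{The closed-loop system}

Consider the system $x_{k+1}=Ax_k+Bu_k$. At timestep $k$, MPC minimizes a positive definite quadratic cost over a finite horizon and applies the first optimal input. The predicted states, the inputs and the terminal state must lie in polyhedra $\mathcal{X}$, $\mathcal{U}$ and $\mathcal{X}_N$. Eliminating the predicted states gives QP($x_k$), in which $z$ stacks the inputs \cite{bemporad}. We use \cite[Assumption 2]{hou}, and only along the trajectory under study.

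\begin{assumption}\label{ass}
Under the untrimmed MPC law, every $x_k$ is feasible, and there are $c>0$ and $\beta\in(0,1)$ with $\|x_k\|\le c\|x_0\|\beta^k$ for all $k\ge0$.
\end{assumption}

At $(x,z)=(0,0)$, all predicted states and inputs vanish and the slacks equal $w_j$. Hence $w_j>0$ for all $j$ if the origin is interior to $\mathcal{X}$, $\mathcal{U}$ and $\mathcal{X}_N$.

Algorithm \ref{alg:mpc} restates \cite[Algorithm 3]{hou}. By Theorem \ref{thm:exact} and induction on $k$, it produces the same trajectory as the untrimmed law. It starts trimming at $k=1$, so the bounds concern $k\ge1$.

\begin{algorithm}[t]
\caption{Trimming in the closed loop \cite{hou}}\label{alg:mpc}
\begin{algorithmic}[1]
\Require a GLC $\kappa$
\State Solve QP($x_0$) and apply the first input.
\For{$k=1,2,\dots$}
\State Get $\I(x_k)$ from Algorithm \ref{alg:one} with $\hx=x_{k-1}$.
\State Compute $z^*(x_k,\I(x_k))$ and apply the first input.
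\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Removal of all inequalities in finite time}

We need one more observation: a point moving at speed at most $\kappa$ cannot stay in a half-space whose boundary advances faster.

\begin{lemma}\label{lem:speed}
Every GLC satisfies $\|S_j\|\le\kappa\|G_j\|$ for all $j$.
\end{lemma}
\begin{pf}
As $G_j\ne0$, the minimizer $z_t=z^*(-tS_j^T,\{j\})$ exists for every $t\ge0$. Its feasibility and \eqref{glc} give
\[
t\|S_j\|^2\le w_j-G_jz_t\le w_j-G_jz_0+t\kappa\|G_j\|\,\|S_j\|.
\]
Divide by $t$ and let $t\to\infty$.
\end{pf}

For $x_0\ne0$, we take the following thresholds unchanged from \cite[Theorem 4]{hou}:
\begin{align*}
K_i&=\left\lceil\log_\beta\frac{\sigma_i}{c\|x_0\|(1+\beta^{-1})\sqrt{1+\kappa^2}}\right\rceil,\\
\widehat K_2&=\max_{j\in\mathbb{N}_{[1,n_c]}}\left\lceil\log_\beta\frac{w_j}{\rho_j}\right\rceil,\\
\rho_j&=c\|x_0\|\big(\kappa\|G_j\|(1+\beta^{-1})+\|S_j\|\\
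&\qquad\qquad\quad+\|G_jH^{-1}F^T\|\beta^{-1}\big).
\end{align*}

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumption \ref{ass} hold and let $k\ge1$. Then Algorithm \ref{alg:mpc} has the following properties.
\begin{enumerate}[(a)]
\item If $k\ge K_i$ for some $i\in\mathbb{N}_{[1,n_c]}$, then $|\I(x_k)|\le i$.
\item If the origin is interior to $\mathcal{X}$, $\mathcal{U}$ and $\mathcal{X}_N$, then $\widehat K_2$ is finite, and $\I(x_k)=\emptyset$ whenever $k\ge\widehat K_2$.
\end{enumerate}
\end{theorem}
\begin{pf}
Write $\hx=x_{k-1}$, $x=x_k$ and $r=c\|x_0\|\beta^{k-1}>0$. By Assumption \ref{ass},
\[
\|\hx\|\le r,\qquad\|x\|\le\beta r,\qquad\|x-\hx\|\le(1+\beta)r.
\]

(a) The condition $k\ge K_i$ says that $(1+\beta)r\le\sigma_i/\sqrt{1+\kappa^2}$. In particular $\sigma_i>0$, and Theorem \ref{thm:count} applies.

(b) Since $w_j>0$ and $\rho_j>0$, the threshold $\widehat K_2$ is finite. Let $z^\circ=-H^{-1}F^T\hx$ be the unconstrained minimizer at $\hx$. The condition $k\ge\widehat K_2$ says that $w_j\ge\rho_j\beta^k$ for all $j$. The last term of $\rho_j\beta^k$ is $r\|G_jH^{-1}F^T\|\ge G_jz^\circ$, so
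\begin{equation}\label{key}
w_j-G_jz^\circ\ge(1+\beta)r\kappa\|G_j\|+\beta r\|S_j\|.
\end{equation}
We have $S_j\hx\ge-r\kappa\|G_j\|$ by Lemma \ref{lem:speed}, and also $S_jx\ge-\beta r\|S_j\|$. Adding each of these to \eqref{key} gives, for all $j$,
\begin{subequations}\label{both}
\begin{align}
s_j(\hx,z^\circ)&\ge\beta r\kappa\|G_j\|>0,\label{both1}\\
s_j(x,z^\circ)&\ge(1+\beta)r\kappa\|G_j\|\ge\kappa\|G_j\|\,\|x-\hx\|.\label{both2}
\end{align}
\end{subequations}
By \eqref{both1}, $z^\circ$ is feasible for QP($\hx$), so $z^\circ=\hz$. Now \eqref{both} shows that every $j$ satisfies \eqref{test}.
\end{pf}

\begin{remark}[Comparison of the statements]
The original theorem \cite[Theorem 4]{hou} assumes LICQ in addition. It concludes $|\I(x_k)|\le n_z+i$ in (a), and requires $k\ge\max\{\widehat K_1,\widehat K_2\}$ in (b), where
\[
\widehat K_1=\max_{j}\left\lceil\log_\beta\frac{w_j}{c\|x_0\|\beta^{-1}(\kappa\|G_j\|+\|S_j\|)}\right\rceil .
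\]
Both parts therefore follow from Theorem \ref{thm:main}.
\end{remark}

\begin{remark}[Comparison of the proofs]
The bound on $\|x_k-x_{k-1}\|$ and the estimate \eqref{both2} come from \cite[Appendix F]{hou}. Normalized slacks also occur in \cite[Appendix D]{hou}, and our Cauchy--Schwarz step is the scalar counterpart of the lifted ball in \cite[Lemma 5]{hou}. The new steps are the formula \eqref{sigma}, the single count in Theorem \ref{thm:count}, and the use of Lemma \ref{lem:speed} to get both lines of \eqref{both} from \eqref{key}. The last step also settles a boundary case. The estimate based on $\widehat K_1$ in \cite[Appendix F]{hou} may give only $s_j(\hx,\hz)\ge0$ when a logarithm in $\widehat K_1$ is an integer, whereas removal needs the strict inequality \eqref{both1}.
\end{remark}

\begin{remark}[Offline solved instances]
Theorem \ref{thm:count} does not depend on how $\hx$ is chosen. Suppose that $\sigma_i>0$ and that each state lies within $\sigma_i/\sqrt{1+\kappa^2}$ of a parameter solved offline. Then trimming from the nearest such parameter, as in \cite[Section V-C]{hou}, keeps at most $i$ inequalities at every timestep.
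\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have proved the closed-loop theorem of Hou and You by checking their removal test directly on the slacks. Sorting the slacks accounts for active and inactive inequalities at once, and a single estimate gives complete removal. The shorter argument needs no constraint qualification and lowers the bound on the number of kept inequalities by $n_z$.

\appendix[Degenerate data]
We check the cases excluded above, in each of which a formula of \cite{hou} divides by zero.

\emph{Rows with $G_j=0$.} Such a row does not restrict $z$, and we put $d_j=+\infty$ if $D_j=0$. The row satisfies \eqref{test2} because $x$ is feasible. Under the LICQ hypothesis of \cite{hou}, it is never active, so it satisfies \eqref{test1} and is always removed. Without LICQ, we drop it outright. In either case it holds for every $z$ at each feasible parameter, and it never belongs to $\I(x)$. The proofs of Theorems \ref{thm:exact}--\ref{thm:main} then need to treat only the other rows, and they do so unchanged.

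\emph{The cases $\kappa=0$ and $x_0=0$.} Positivity of $\kappa$ is used only in Theorem \ref{thm:main}(b). If $\kappa=0$, then $S_j=0$ whenever $G_j\ne0$ by Lemma \ref{lem:speed}, and $F=0$ by \eqref{glc} with $\I=\emptyset$. If $x_0=0$, all states vanish, and Theorem \ref{thm:count} gives $|\I(x_k)|\le i$ for all $k\ge1$ whenever $\sigma_i>0$. In both cases, the hypothesis of (b) gives $z^*(x_k)=0$ for all $k$. For each row with $G_j\ne0$, the two slacks in \eqref{test} then equal $w_j>0$ and the right-hand sides vanish. Hence $\I(x_k)=\emptyset$ for all $k\ge1$.

\end{document}
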